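\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Short proofs for SISO robust regulation]{Short proofs of the solvability
and parametrization theorems for robust regulation of SISO systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laakkonen and Quadrat characterized the solvability of the robust regulation
problem for single-input single-output plants over an arbitrary integral
domain. They also parametrized its solutions when the signal generator has a
weakly coprime factorization. We give short, self-contained proofs of these
theorems. For solvability, we write down a solution by squaring the sensitivity
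of any stabilizing controller. No auxiliary plant, interconnection lemma or
parametrization of stabilizing controllers is needed. For the parametrization,
we cube the B\'ezout identity of one solution. This describes all solutions of
a solvable problem, whether or not the generator has a weakly coprime
factorization.
\end{abstract}

\maketitle

\section{Introduction}

A controller is designed for a model of a plant, but it has to track its
reference signals on the plant itself. In the algebraic form of this
requirement, one fixes an integral domain $A$ of stable transfer functions and
takes the plant $p$, the controller $c$ and the signal generator $\Theta$ in
its field of fractions. The robust regulation problem asks for a controller
that stabilizes $p$ and regulates each plant that it stabilizes.

The internal model principle, which describes such controllers, goes back to
Francis and Wonham \cite{FW} and Davison \cite{Dav}. For rational transfer
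functions, Vidyasagar \cite{Vid} obtained the principle, a solvability
condition and a parametrization of the solutions from coprime factorizations.
Over a general domain these factorizations may fail to exist \cite{Mori}.
Building on Quadrat's stabilization theory \cite{Q03}, Laakkonen and Quadrat
\cite{LQ15,LQ17} established all three results for single-input single-output
(SISO) plants over any domain. Their parametrization assumes that $\Theta$ has
a weakly coprime factorization $\gamma/\theta$.

Section~4 of \cite{LQ17} proceeds in stages. It treats stable plants first
(Lemma~4.1). It passes to general plants by combining a stabilizing controller
with a regulator of an auxiliary stable plant (Lemma~4.2 and Theorem~4.3). A
further construction handles weakly coprime generators (Theorem~4.6). Finally,
the problem is reduced to stabilizing $p/\theta$, and the parametrization of
stabilizing controllers from \cite{Q03} is applied (Theorem~4.7 and
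Corollary~4.8). Laakkonen's multivariable extension \cite{L22} uses tools of the
same kind: a theorem for stable plants, a two-stage stabilization lemma, and the
parametrization of all stabilizing controllers.

For SISO plants, these stages can be replaced by two direct computations. Let
$a=(1-pc)^{-1}$ be the sensitivity and let $b=ca$. The contributions of this
note are as follows.
\begin{itemize}
\item We derive all the solvability conditions of \cite{LQ17} from one formula.
For $\Theta\ne0$, the problem is solvable exactly when $p$ is stabilizable and
$\alpha\Theta^{-1}-\beta p=1$ for some $\alpha,\beta\in A$. One may take
$\alpha\neq0$, and then any stabilizing controller yields a solution with
sensitivity $a^2(1+\beta p)$.
\item Given one solution, we obtain all the others from $(a-pb)^3=1$. The proof
uses neither a solvability theorem nor the parametrization of \cite{Q03}, and
it needs no assumption on $\Theta$. The formula of \cite{LQ17} follows in the
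weakly coprime case.
\end{itemize}

Several ingredients are borrowed. Using $b$ as the unknown is the idea of the
$Q$-parametrization of Zames and Francis \cite{ZF}. The pairs $(a,b)$ and the
expression $q_1a^2+q_2b^2$ used below come from \cite{Q03}. Taking a power of a
B\'ezout identity is a standard device of commutative algebra. The closest
precursor of our formula is at the end of the proof of
\cite[Theorem~4.6]{LQ17}, where the sensitivity $a(1+\beta p)$ appears with
$1+\beta p$ stable. The second factor $a$ removes the need for this stability,
which is why one argument covers every case. The proofs of
Theorems~\ref{thm:imp} and~\ref{thm:shift} below are essentially those of
\cite{LQ17}; they were already short and are included for completeness.
Theorem~\ref{thm:solv}(iii) and Theorem~\ref{thm:par} are more general than
their counterparts in \cite{LQ17}. We have not compared them with the full texts
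of \cite{LQ15,L22}, and we claim no priority for these two statements.

Section~\ref{sec:form} contains the definitions, and Section~\ref{sec:imp} the
internal model principle. The solvability and parametrization theorems are
proved in Section~\ref{sec:solv}. Sections~\ref{sec:ex} and~\ref{sec:end} give
two examples and some final comments. No proof relies on a cited result.

\section{The problem formulation}\label{sec:form}

Throughout, $A$ is an integral domain with field of fractions $Q(A)$, and the
elements of $A$ are called \emph{stable}. We fix a plant $p\in Q(A)$ and a
signal generator $\Theta\in Q(A)$. The following notions are those of
\cite{LQ17}.

\begin{definition}
Let $c\in Q(A)$ satisfy $pc\neq1$.
\begin{enumerate}
\item The controller $c$ \emph{stabilizes} $p$ if
\[
\frac1{1-pc}\begin{pmatrix}1&p\\ c&1\end{pmatrix}\in A^{2\times2}.
\]
If such a controller exists, $p$ is \emph{stabilizable}.
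\item It \emph{regulates} $p$ if $\Theta/(1-pc)$ and $\Theta p/(1-pc)$ are
stable.
\item It is \emph{robustly regulating}, or a \emph{solution} of the robust
regulation problem, if it stabilizes $p$ and regulates every $p'\in Q(A)$ that
it stabilizes.
\end{enumerate}
\end{definition}

\begin{definition}
A representation $\Theta=\gamma/\theta$ with $\gamma,\theta\in A$ and
$\theta\ne0$ is a \emph{weakly coprime factorization} if every $k\in Q(A)$ with
$k\gamma,k\theta\in A$ is stable.
\end{definition}

For $pc\ne1$, we call $(a,b):=\bigl(\frac1{1-pc},\frac c{1-pc}\bigr)$ the
\emph{pair} of $c$ for the plant $p$. It satisfies
\begin{equation}\label{eq:pair}
a-pb=1,\qquad a\neq0.
\end{equation}
Conversely, if $a,b\in Q(A)$ satisfy \eqref{eq:pair}, then $c=b/a$ has
$1-pc=1/a$, so its pair is $(a,b)$. Since $pb=a-1$, the definitions read
\begin{align}
c\text{ stabilizes }p&\iff a,\ b,\ pa,\ pb\in A,\label{eq:stab}\\
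c\text{ regulates }p&\iff \Theta a,\ \Theta pa\in A.\label{eq:reg}
\end{align}
We also use the \emph{ideal of denominators} of the generator,
\[
I:=\{f\in A\mid \Theta f\in A\}.
\]
It is nonzero because $\Theta\in Q(A)$.

\section{The internal model principle}\label{sec:imp}

The principle shows that robustness can be tested on the nominal plant alone.

\begin{theorem}[{\cite[Lemma~3.1 and Theorem~3.2]{LQ17}}]\label{thm:imp}
If $c$ stabilizes $p$, the following are equivalent:
\begin{enumerate}[\upshape(i)]
\item $c$ regulates $p$;
\item $\Theta=\alpha+\beta c$ for some $\alpha,\beta\in A$;
\item $c$ is robustly regulating.
\end{enumerate}
\end{theorem}

\begin{proof}
If $(a,b)$ is the pair of $c$, then $\Theta=\Theta a-(\Theta pa)c$, so (i)
implies (ii). Assume (ii), and let $(a',b')$ be the pair of $c$ for a plant $p'$
that it stabilizes. Then $\Theta a'=\alpha a'+\beta b'$ and
$\Theta p'a'=\alpha p'a'+\beta p'b'$ are stable by \eqref{eq:stab}, which gives
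(iii). Finally, (iii) implies (i) by definition.
\end{proof}

The next section uses the principle only in the following form.

\begin{corollary}\label{cor:test}
A controller with pair $(a,b)$ is a solution if and only if
\begin{equation}\label{eq:test}
b\in A,\qquad a\in I,\qquad pa\in I.
\end{equation}
If $\Theta=\gamma/\theta$ is a weakly coprime factorization, then $I=\theta A$,
and the generators $\Theta$ and $\theta^{-1}$ have the same solutions.
\end{corollary}

\begin{proof}
Condition \eqref{eq:test} is the conjunction of \eqref{eq:stab} and
\eqref{eq:reg}, so the first claim follows from Theorem~\ref{thm:imp}. Clearly
$\theta A\subseteq I$. If $f\in I$, then $k=f/\theta$ has $k\gamma=\Theta f\in A$
and $k\theta=f\in A$, so $k\in A$. Thus $I=\theta A$, which is also the ideal of
denominators of $\theta^{-1}$.
\end{proof}

The last assertion of the corollary is \cite[Theorem~3.4]{LQ17}.

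\section{Solvability and the set of all solutions}\label{sec:solv}

We begin with the solvability theorem. The equivalence of (i) and (ii) is
\cite[Theorem~4.3]{LQ17}. The equivalence of (i) and (iii) is proved for stable
plants in \cite[Lemma~4.1]{LQ17}, from which we take the adjustment that avoids
a zero denominator.

\begin{theorem}\label{thm:solv}
For $\Theta\ne0$, the following are equivalent:
\begin{enumerate}[\upshape(i)]
\item the robust regulation problem is solvable;
\item there are a stabilizing controller with pair $(a,b)$ and
$\alpha,\beta\in A$ such that $\alpha\Theta^{-1}-\beta bp=1$;
\item $p$ is stabilizable and $\alpha\Theta^{-1}-\beta p=1$ for some
$\alpha,\beta\in A$.
\end{enumerate}
\end{theorem}

\begin{proof}
The pair of a solution satisfies (ii) with $\alpha=\Theta a$ and $\beta=1$, and
(ii) implies (iii) because $\beta b\in A$.

Assume (iii) and put $u:=1+\beta p$, so that $\Theta u\in A$. We may suppose
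that $u\ne0$. Indeed, if $u=0$, replacing $\beta$ by $(1-h)\beta$ with
$0\ne h\in I$ turns $u$ into $h$. Take the pair $(a,b)$ of any stabilizing
controller and set
\begin{equation}\label{eq:square}
x:=a^2u,\qquad y:=b+ab+\beta a^2\in A.
\end{equation}
Then $x\neq0$, and $x-py=1$ because $pb(1+a)=a^2-1$. Both $au=a+\beta(pa)$ and
$\Theta au$ are stable, so $au\in I$. Hence $x=a(au)$ and $px=(pa)(au)$ lie
in $I$, and $y/x$ is a solution by \eqref{eq:test}.
\end{proof}

The other two solvability conditions of \cite{LQ17} need no further
construction.

\begin{corollary}[{\cite[Corollary~4.4]{LQ17}}]
Let $\Theta\ne0$ and let $(a,b)$ be the pair of a stabilizing controller. The
problem is solvable if and only if there are $\alpha',\beta',q_1,q_2\in A$ with
\[
\alpha'\Theta^{-1}-\beta'(b+q_1a^2+q_2b^2)\,p=1.
\]
\end{corollary}

\begin{proof}
The equation implies (iii). Conversely, if the problem is solvable, form
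$(x,y)$ as in \eqref{eq:square}. Since $ab=ab(a-pb)$, we have
$y=b+(\beta+b)a^2-(pa)b^2$. Thus $(\Theta x)\Theta^{-1}-yp=1$ is an equation of
the required form.
\end{proof}

\begin{corollary}[{\cite[Theorem~4.6]{LQ17}}]
Let $\Theta=\gamma/\theta$ be a weakly coprime factorization. The problem is
solvable if and only if $p$ is stabilizable and $\alpha\theta-\beta p=1$ for
some $\alpha,\beta\in A$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:test} we may replace $\Theta$ by $\theta^{-1}$. The
condition is then (iii).
\end{proof}

We turn to the parametrization. The rest of this section is independent of
Theorem~\ref{thm:solv} and its corollaries.

\begin{theorem}\label{thm:par}
Let $\Theta\in Q(A)$ be arbitrary, and let $(a,b)$ be the pair of a solution.
The solutions are exactly the controllers
\begin{equation}\label{eq:par}
\frac{b+q}{a+pq},\qquad q=q_1a^2+q_2b^2,\quad q_1,q_2\in I,\quad a+pq\ne0.
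\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:pair}, the pairs of controllers are the $(a+pq,b+q)$ with
$q\in Q(A)$ and $a+pq\ne0$. Since $(a,b)$ satisfies \eqref{eq:test}, such a pair
does so if and only if $q\in A$ and $pq,p^2q\in I$. In that case
$q=aq-b(pq)\in I$ as well. The solutions therefore correspond to the condition
\begin{equation}\label{eq:q}
q,\ pq,\ p^2q\in I.
\end{equation}
Every $q$ in \eqref{eq:par} satisfies \eqref{eq:q}, because $a,b,pa,pb\in A$.
Conversely, if \eqref{eq:q} holds, then both square brackets in
\[
q=q\,(a-pb)^3=\bigl[q\,(a-3pb)\bigr]a^2+\bigl[p^2q\,(3a-pb)\bigr]b^2
\]
lie in $I$.
\end{proof}

For $\Theta=1$ we have $I=A$, and the theorem becomes Quadrat's parametrization
of all stabilizing controllers \cite[Theorem~2]{Q03}. For a weakly coprime
generator, it gives the formula of Laakkonen and Quadrat.

\begin{corollary}[{\cite[Corollary~4.8]{LQ17}}]
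Let $\Theta=\gamma/\theta$ be a weakly coprime factorization, let $(a,b)$ be the
pair of a solution, and put $\tilde b:=\theta b$. The solutions are exactly the
controllers
\[
\frac{\tilde b+q_1a^2+q_2\tilde b^2}{\theta a+q_1a^2p+q_2\tilde b^2p},
\]
where $q_1,q_2\in A$ and the denominator is nonzero.
\end{corollary}

\begin{proof}
This fraction is $(b+q)/(a+pq)$ with $q=\theta\bigl(q_1(a/\theta)^2+q_2b^2\bigr)$.
Each such $q$ satisfies \eqref{eq:q}, since $I=\theta A$ and $a/\theta$,
$pa/\theta$, $b$, $pb$ are stable. The choices $q_1\in\theta^2A$, $q_2\in A$
already give every $q$ in \eqref{eq:par}.
\end{proof}

We have not needed the reduction to the plant $p/\theta$. It is of independent
interest, so we record it too.

\begin{theorem}[{\cite[Theorem~4.7]{LQ17}}]\label{thm:shift}
Let $\Theta=\gamma/\theta$ be a weakly coprime factorization and suppose that
the problem is solvable. Then $c$ is a solution if and only if $\theta c$
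stabilizes $p/\theta$.
\end{theorem}

\begin{proof}
Both properties require $pc\ne1$. If $(x,y)$ is the pair of $c$ for $p$, then
$(x,\theta y)$ is the pair of $\theta c$ for $p/\theta$. So $\theta c$
stabilizes $p/\theta$ if and only if $x,\theta y\in A$ and $px\in\theta A=I$.
These conditions follow from \eqref{eq:test} for $(x,y)$. They also imply it,
since the pair $(a,b)$ of any solution gives
\[
x=ax-b(px)\in I,\qquad y=(a/\theta)(\theta y)-b(x-1)\in A.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows why the sensitivity is squared in \eqref{eq:square}. In
the second, the generator has no weakly coprime factorization.

\begin{example}
Let $A=\R[t]$, $p=1/t$ and $\Theta=t/(t+1)$. Then $(a,b)=(t,t^2-t)$ is the pair
of a stabilizing controller, and Theorem~\ref{thm:solv}(iii) holds with
$\alpha=\beta=1$. Here $u=1+1/t$ is unstable. The element $au=t+1$ is not the
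sensitivity of a stabilizing controller, because $p(t+1)\notin A$. With the
second factor $a$, we obtain the solution with pair
$(x,y)=(t^2+t,\ t^3+t^2-t)$.
\end{example}

\begin{example}
Let $A=\R[t^2,t^3]$, the ring of real polynomials without a linear term. As in
\cite[Example~5.1]{LQ17}, which follows \cite{Mori,Q03}, take
\[
p=\frac{t^3-1}{t^2-1},\qquad a=\frac{t^3+1}2,\qquad b=\frac{t^2-1}2.
\]
Then $a-pb=1$ and $pa=(t^4+t^2+1)/2\in A$, so $b/a$ stabilizes $p$.

Choose $\Theta=t$, for which $I=t^2A+t^3A$. A single generator of $I$ would have
to be a constant multiple of $t^2$, but $t^3\notin t^2A$. By
Corollary~\ref{cor:test}, $\Theta$ has no weakly coprime factorization.
Nevertheless, Theorem~\ref{thm:solv}(iii) holds with $\alpha=t^4$ and
$\beta=t^2-1$, and \eqref{eq:square} gives the solution $y/x$ with
\[
x=\frac{t^3(t^3+1)^2}4,\qquad y=\frac{(t^2-1)(t^6+3t^3+4)}4.
\]
By Theorem~\ref{thm:par}, the solutions are the controllers $(y+q)/(x+pq)$ with
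$q=q_1x^2+q_2y^2$, where $q_1,q_2\in t^2\R[t]$ and $x+pq\ne0$.
\end{example}

\section{Concluding remarks}\label{sec:end}

For a SISO plant over an integral domain, robust regulation amounts to the
linear conditions \eqref{eq:test} on a solution of $a-pb=1$ with $a\neq0$.
Existence then follows from a square, and the description of all solutions from
a cube. Weak coprimeness of the generator enters only by making the ideal $I$
principal. The reduction to \eqref{eq:test} uses the fact that a stabilizing and
regulating SISO controller is automatically robust. This fails for multivariable
plants \cite{L22}, which we have not treated.

\end{document}
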